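# The Message Complexity of Continuous-Time Online Optimization for Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many messages a fixed network of linear agents of relative degree one needs for continuous-time online convex optimization with coupled constraints. Costs and constraints are Lipschitz. Regret and fit must stay below $R$ and $F$ throughout $[0,T]$, where both targets lie between a large constant and a small multiple of $T$. For any fixed affine equality constraint that couples the agents and has an interior solution, the best deterministic protocol sends

$$\Theta\Big(\min\Big\{\frac{T^2}{R^2},\ \frac TF\ln\Big(1+\sqrt{F/R}\Big)\Big\}\Big)$$

messages in the worst case. For strongly convex costs the number is $\Theta(\min\{T/R,\sqrt{T/F}\})$. With two or more private time-varying convex constraints, it is within a logarithmic factor of $T/F$, and constant regret with $\mathcal O(\sqrt T)$ fit takes $\Theta(\sqrt T\ln T)$ messages. The lower bounds allow arbitrary event triggers, message contents and input magnitudes. The upper bounds use real vectors of fixed dimension, sent at predetermined times.

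## I. INTRODUCTION

In online convex optimization, decisions are made while the costs are still being revealed [1]. Performance is measured by regret, the excess cost over the best fixed feasible decision, and by fit, the accumulated constraint violation. In discrete time, sublinear bounds on both are known for coupled constraints in networks [2] and for adversarial constraints [3]. In continuous time the current cost is visible, and regret can be bounded by a constant [4].

Yu, Li, Li and Xie [5], [6] obtained constant regret and $\mathcal O(\sqrt T)$ fit for heterogeneous linear agents with coupled constraints. They showed that both bounds survive event-triggered communication, and similar guarantees were later given for online games [7]. They also observed a tradeoff between these bounds and the communication frequency [5, Remark 3], which was examined numerically in [6].

The size of that tradeoff was left open. The argument excluding Zeno behavior in [5] bounds the number of messages by an exponential in $T$, or by $\mathcal O(T^2)$ if the trigger is tuned to the horizon. We know of no earlier lower bound in this model.

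More is known in discrete time. Event-triggered algorithms are studied in [8], and communication for expert problems in [9]. The closest results are those of Chen et al. [10], who proved that $n$ switches give minimax regret $\Theta(T/\sqrt n)$, and Wan et al. [11], who proved lower bounds in terms of communication rounds for convex and strongly convex costs. These results do not settle the present question. Here an agent can react to its current cost without informing anyone, and the fit lets the resulting imbalance cancel later. Silence also carries information.

This paper makes the following contributions, under the assumptions of Section III.

- For fixed affine equality constraints, we determine the worst-case message complexity of deterministic protocols up to constant factors, jointly in $T$, $R$ and $F$. We do so for both convex and strongly convex costs. The optimum is attained with predetermined communication times, so event triggering saves at most a constant factor in the worst case.
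- For two or more private time-varying constraints, we show that the guarantee of [5] costs $\Theta(\sqrt T\ln T)$ messages for deterministic protocols. The matching controller does not need to know $T$. Randomized protocols still need $\Omega(\sqrt T)$ messages.

The controller borrows from the proximal method of multipliers [12] and from virtual-queue drift analysis [13]. Its doubling rule plays the role of the exponential potential in [3]. The main lower bounds use a potential-guided adversary, as in [10]. The new step is a four-way perturbation of the private costs, which penalizes silent agents whether they react strongly or weakly. The bound for randomized protocols is a rectangle argument from communication complexity [14].

Section II gives notation and Section III states the problem. Section IV proves the upper and lower bounds. Section V evaluates them on an example, and Section VI concludes.

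## II. PRELIMINARIES

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For a closed convex set $\mathcal S$, the projection is $P_{\mathcal S}$ and the normal cone at $y$ is $\mathcal N_{\mathcal S}(y)$. The componentwise positive part is $[\cdot]_+$, and vector inequalities are componentwise.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the network and on the fixed data of Section III, but never on $T$, $R$, $F$ or the controller parameters. We write $a\asymp b$ if $cb\le a\le Cb$.

### B. Graph Theory

The agents are the $N\ge2$ nodes of an undirected graph $\mathcal G$. A *message* is one transmission along one edge. If $\mathcal G$ is connected, a root can collect data along a spanning tree and return an answer with $2(N-1)$ messages. We call this a *round*. Counting a broadcast to all neighbors as one message would change only constants.

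## III. PROBLEM FORMULATION

Agent $i$ has dynamics

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathcal Y_i\subset\mathbb R^{p_i}. \tag{1}$$

It has a private cost $f_i(t,y_i)\in\mathbb R$ and a private constraint function $g_i(t,y_i)\in\mathbb R^q$. Let $y$ be the stacked output, and put $f=\sum_if_i$, $g=\sum_ig_i$, $\mathcal Y=\prod_i\mathcal Y_i$ and $D=\operatorname{diam}\mathcal Y$. The outputs feasible up to time $t$ form the set

$$\mathcal Y^\dagger_t=\{z\in\mathcal Y: g(\tau,z)\le0\text{ for all }\tau\le t\}.$$

Regret and fit are defined as in [5]:

$$\mathcal R^t=\max_{y^*\in\mathcal Y_t^\dagger}\int_0^t\big(f(\tau,y(\tau))-f(\tau,y^*)\big)d\tau,\qquad \mathcal F^t=\Big\|\Big[\int_0^tg(\tau,y(\tau))\,d\tau\Big]_+\Big\|.$$

**Assumption 1.** The graph is connected and $\operatorname{rank}(C_iB_i)=p_i$. Each $\mathcal Y_i$ is compact and convex with nonempty interior, and $y(0)\in\mathcal Y$.

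**Assumption 2.** The functions $f_i$ and $g_i$ are convex in $y_i\in\mathbb R^{p_i}$ and locally integrable in $t$. Every $\mathcal Y_t^\dagger$ is nonempty. On $\mathcal Y$ one has $\|g\|,\|\xi\|,\|\Gamma\|\le K$. Here $\xi$ is any subgradient of $f$, and $\Gamma$ is any matrix whose rows are subgradients of the components of $g$.

The next assumption is used only for problems with fixed constraints.

**Assumption 3.** The constraint is a commonly known equality $Ey=\sum_iE_iy_i=d$, written as two opposite inequalities. The matrix $E$ has full row rank, and $Ey^\circ=d$ for some $y^\circ\in\operatorname{int}\mathcal Y$. After relabeling the agents, some $v\in\ker E$ has $E_1v_1\ne0$.

The last condition says that the constraint does not split into local constraints. Under Assumption 3, the feasible set $\mathcal Y^\dagger$ is constant and $\mathcal F^t=\|\int_0^t(Ey-d)\,d\tau\|$.

We consider three classes of instances.

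- $\mathcal P_{\rm tv}$ contains all costs and constraints satisfying Assumption 2, for a given $q\ge2$.
- $\mathcal P_{\rm eq}$ has a given constraint satisfying Assumptions 2 and 3, and all costs satisfying Assumption 2.
- $\mathcal P_{\rm sc}$ is the subclass of $\mathcal P_{\rm eq}$ with $\alpha$-strongly convex costs, for a given $0<\alpha\le K/(2D)$.

**Definition 1.** In a *protocol*, each agent chooses its input at time $t$, whether to send, and what to send. These choices are deterministic functions of its own $f_i,g_i$ on $[0,t]$ and of the messages it has received, including their arrival times. The network, plants, initial states, output sets, class and targets are common knowledge. Messages may have any content and arrive instantly, and several may follow one another at one instant. A protocol is *time-triggered* if its communication times are fixed in advance.

**Definition 2.** The *message complexity* of a class is the least $M$ for which some protocol, on every instance, sends at most $M$ messages in $[0,T]$ and satisfies

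$$\mathcal R^t\le R,\qquad \mathcal F^t\le F\qquad\text{for all }t\le T. \tag{2}$$

For the three classes it is denoted by $M_{\rm tv}$, $M_{\rm eq}$ and $M_{\rm sc}$.

The answers will be expressed through

$$m_{\rm eq}=\min\Big\{\frac{T^2}{R^2},\frac TF\ln\big(1+\sqrt{F/R}\big)\Big\},\qquad m_{\rm sc}=\min\Big\{\frac TR,\sqrt{\frac TF}\Big\}.$$

Multiplying $R$ or $F$ by a constant changes these by at most a constant factor.

**Remark 1.** As in [5], the rank condition lets agent $i$ prescribe its output velocity. It applies a right inverse of $C_iB_i$ to $\dot y_i-C_iA_ix_i$ to obtain $u_i$. We therefore describe controllers by their outputs, and make no claim about internal states. The event-triggered controller of [5] is a protocol in the sense of Definition 1.

## IV. MAIN RESULTS

### A. Time-Triggered Communication

Fix times $t_0<t_1<\cdots$, and put $I_k=(t_k,t_{k+1}]$ and $L_k=t_{k+1}-t_k$. During $I_k$, all agents hold a plan $r_k\in\mathcal Y$, a weight $\beta_k>0$ and a queue vector $Q_k$, with $Q_0=0$. Define

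$$\gamma_k=\frac{\beta_k}{K^2L_k^2},\qquad \mu_k=2\gamma_kQ_k,\qquad b_k(t)=\beta_k\Big(1+\frac{3(t-t_k)}{L_k}\Big).$$

On $I_k$, agent $i$ follows the projected flow

$$b_k(t)\dot y_i+\xi_i+\Gamma_i^\top\mu_k+\frac{6\beta_k}{L_k}(y_i-r_{i,k})\in-\mathcal N_{\mathcal Y_i}(y_i), \tag{3}$$

where $\xi_i(t)$ and $\Gamma_i(t)$ are its subgradients at $y_i(t)$. At time $t_{k+1}$ the root computes

$$\begin{aligned}
\mathcal S_k&=\Big\{z\in\mathcal Y:\int_{I_k}\big(g(t,y)+\Gamma(z-y)\big)dt\le0\Big\},\\
r_{k+1}&=P_{\mathcal S_k}\Big(r_k-\frac1{8\beta_k}\int_{I_k}\xi\,dt\Big),\\
h_k&=\int_{I_k}\Gamma(y-r_{k+1})\,dt,\qquad Q_k^+=[Q_k+h_k]_+ .
\end{aligned}\tag{4}$$

This takes one round, in which agent $i$ reports the integrals of $\xi_i$, $\Gamma_i$, $\Gamma_iy_i$ and $g_i$. Unless stated otherwise, $Q_{k+1}=Q_k^+$ and $\beta_{k+1}=\beta_k$.

Under Assumption 3 we use the *equality version*, with $\Gamma=E$, $\mathcal S_k=\mathcal Y^\dagger$ and $Q_k^+=Q_k+h_k$. In that version $h_k=\int_{I_k}(Ey-d)\,dt$.

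In finite dimension, a normal-cone inclusion has an absolutely continuous solution when its perturbation is bounded, compact convex valued, measurable in time and upper semicontinuous in the state [15]. This covers (3), and monotonicity gives uniqueness. The analysis holds for any measurable subgradients satisfying (3).

For a comparator $y^*$, consider the energy function

$$V_k=\gamma_k\|Q_k\|^2+\beta_k\|y(t_k)-r_k\|^2+4\beta_k\|r_k-y^*\|^2.$$

**Lemma 1.** Let Assumptions 1 and 2 hold. In either version, every $z\in\mathcal Y$ satisfies

$$\begin{aligned}
&\int_{I_k}\Big((\xi+\Gamma^\top\mu_k)^\top(y-z)+\frac{3\beta_k}{2L_k}\|y-z\|^2\Big)dt+2\beta_k\|y(t_{k+1})-z\|^2\\
&\qquad\le\beta_k\|y(t_k)-r_k\|^2+4\beta_k\|z-r_k\|^2 ,
\end{aligned}\tag{5}$$

and every $y^*\in\mathcal Y^\dagger_{t_{k+1}}$ satisfies

$$\begin{aligned}
&\int_{I_k}\Big(\xi^\top(y-y^*)+\frac{\beta_k}{2L_k}\|y-r_{k+1}\|^2\Big)dt+\gamma_k\|Q_k^+\|^2\\
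&\qquad+2\beta_k\|y(t_{k+1})-r_{k+1}\|^2+4\beta_k\|r_{k+1}-y^*\|^2\le V_k .
\end{aligned}\tag{6}$$

Moreover, for $t\in I_k$, the regret incurred on $(t_k,t]$ against any $y^*\in\mathcal Y_t^\dagger$ is at most $V_k$.

*Proof.* Multiply (3) by $y-z$ and use $2(y-r_k)^\top(y-z)\ge\|y-z\|^2-\|z-r_k\|^2$. This gives

$$\frac{b_k}2\frac d{dt}\|y-z\|^2+(\xi+\Gamma^\top\mu_k)^\top(y-z)+\frac{3\beta_k}{L_k}\|y-z\|^2\le\frac{3\beta_k}{L_k}\|z-r_k\|^2.$$

Integrate the first term by parts, noting that $b_k$ increases linearly from $\beta_k$ to $4\beta_k$. The bound $\frac12\|y(t_k)-z\|^2\le\|y(t_k)-r_k\|^2+\|z-r_k\|^2$ then yields (5).

By convexity, $y^*\in\mathcal S_k$. The projection in (4) therefore satisfies

$$\int_{I_k}\xi^\top(r_{k+1}-y^*)\,dt\le4\beta_k\big(\|r_k-y^*\|^2-\|r_{k+1}-y^*\|^2-\|r_{k+1}-r_k\|^2\big).$$

The Cauchy–Schwarz inequality gives

$$\gamma_k\|Q_k^+\|^2\le\gamma_k\|Q_k\|^2+\mu_k^\top h_k+\frac{\beta_k}{L_k}\int_{I_k}\|y-r_{k+1}\|^2dt.$$

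Adding these two inequalities to (5) with $z=r_{k+1}$ proves (6).

For the last claim, replace the costs by zero after time $t$. In the inequality version, do the same with the constraints. The trajectory up to $t$ is unchanged, so (6) and convexity give the claim. ∎

The weight is adapted by the following *reset rule*:

$$\text{if }\|Q_k^+\|\ge3KDL_k,\text{ then }Q_{k+1}=0\text{ and }\beta_{k+1}=2\beta_k. \tag{7}$$

**Theorem 1.** Let Assumptions 1 and 2 hold. Use (3), (4) and (7) with $t_0=0$, $r_0=y(0)$ and nondecreasing $L_k$. Then, for $t\in I_k$,

$$\mathcal R^t\le4D^2\beta_0,\qquad\mathcal F^t\le CL_k\ln(2+t/\beta_0).$$

*Proof.* Fix $y^*\in\mathcal Y_t^\dagger$ and consider (6) for an index $j<k$. Without a reset, its last three terms on the left sum to at least $V_{j+1}$, because $\gamma_{j+1}\le\gamma_j$. At a reset, $\gamma_j\|Q_j^+\|^2\ge9D^2\beta_j$, so they sum to at least $V_{j+1}+5D^2\beta_j$. Hence

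$$\int_0^{t_k}\big(f(\tau,y)-f(\tau,y^*)\big)d\tau+V_k+5D^2(\beta_k-\beta_0)\le V_0\le4D^2\beta_0. \tag{8}$$

Together with the last claim of Lemma 1, this proves the regret bound. The integral in (8) is at least $-KDt$. Thus $\beta_k\le2\beta_0+Kt/(5D)$, and there have been at most $C\ln(2+t/\beta_0)$ resets.

Since $r_{j+1}\in\mathcal S_j$, we have

$$\int_{I_j}g(\tau,y)\,d\tau\le h_j\le Q_j^+-Q_j.$$

So $\int_0^{t_k}g\,d\tau$ is at most $Q_k$ plus the sum of the vectors $Q_j^+$ discarded at resets. Each of these vectors has norm at most $4KDL_k$, because $\|h_j\|\le KDL_j$. The interval $(t_k,t]$ adds at most $KL_k$ to the fit. ∎

For fixed equalities, the fit can be much smaller than the time between rounds. The next lemma shows why.

**Lemma 2.** Let Assumptions 1–3 hold, and use the equality version without resets from index $k_0$ on. Suppose that, for some number $\hat F$ and all $k\ge k_0$,

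$$\theta_k:=L_k/\beta_k\le1,\qquad L_k^2/\beta_k=\hat F,\qquad\beta_{k+1}\le\tfrac{17}{16}\beta_k.$$

Suppose also that $Q_{k_0}=0$, $r_{k_0}\in\mathcal Y^\dagger$ and $\|y(t_{k_0})-r_{k_0}\|\le2D\theta_{k_0}$. Then

$$\Big\|\int_{t_{k_0}}^t(Ey-d)\,d\tau\Big\|\le C\hat F\qquad\text{for all }t\ge t_{k_0}.$$

*Proof.* Put $n_k=\|Q_k\|/(K\hat F)$ and $e_k=\|y(t_k)-r_k\|/\theta_k$. Then

$$\gamma_k=\frac1{K^2\hat F},\qquad\|\mu_k\|=\frac{2n_k}K,\qquad L_k\theta_k=\beta_k\theta_k^2=\hat F.$$

By Assumption 3, the set $E\mathcal Y-d$ contains a ball of some radius $\rho>0$ about zero. Choose $z_0\in\mathcal Y$ with $Ez_0-d=-\rho Q_k/\|Q_k\|$, taking $z_0=y^\circ$ if $Q_k=0$. Let $z=r_k+\theta_k(z_0-r_k)$. Since $Er_k=d$,

$$h_k=\int_{I_k}E(y-z)\,dt+\hat F(Ez_0-d).$$

Writing $\Sigma=(\beta_k/L_k)\int_{I_k}\|y-z\|^2dt$, we obtain

$$\begin{aligned}
\mu_k^\top h_k&=\int_{I_k}\mu_k^\top E(y-z)\,dt-\frac{2\rho}K\hat Fn_k,\\
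\gamma_k\|h_k\|^2&\le\tfrac54\Sigma+5\rho^2\hat F/K^2,\\
-\int_{I_k}\xi^\top(y-z)\,dt&\le\tfrac14\Sigma+K^2\hat F.
\end{aligned}$$

Insert these into (5). The terms in $\Sigma$ cancel, and division by $\hat F$ gives

$$n_{k+1}^2+2\theta_k^{-2}\|y(t_{k+1})-z\|^2\le n_k^2+e_k^2-\frac{2\rho}Kn_k+C.$$

Projection is nonexpansive, so $\|r_{k+1}-z\|\le\theta_k(D+K/8)$. We also have $\theta_{k+1}^2/\theta_k^2\ge16/17$ and

$$2\|y(t_{k+1})-z\|^2\ge\tfrac32\|y(t_{k+1})-r_{k+1}\|^2-6\|r_{k+1}-z\|^2.$$

Therefore $W_k=n_k^2+\frac43e_k^2$ satisfies

$$W_{k+1}\le W_k-\tfrac13e_k^2-\frac{2\rho}Kn_k+C.$$

Thus $W_k$ decreases whenever it exceeds a fixed constant, and otherwise increases by at most $C$. Its initial value is at most $16D^2/3$, so $n_k$ and $e_k$ are bounded. This proves the claim at the times $t_k$.

Between these times, (3) gives

$$\frac{b_k}2\frac d{dt}\|y-r_k\|^2\le C\|y-r_k\|-\frac6{\theta_k}\|y-r_k\|^2.$$

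Hence $\|y-r_k\|\le C\theta_k$ on $I_k$. An unfinished interval therefore contributes at most $CL_k\theta_k=C\hat F$. ∎

**Theorem 2.** Let Assumptions 1–3 hold and let $1\le R,F\le T$. There are time-triggered protocols with $\mathcal R^t\le CR$ and $\mathcal F^t\le CF$ on $[0,T]$ that send at most $Cm_{\rm eq}$ messages on $\mathcal P_{\rm eq}$ and at most $Cm_{\rm sc}$ messages on $\mathcal P_{\rm sc}$.

*Proof.* We attain each term of the two minima. In parts (a) and (c), the agents first move to $y^\circ$ during one unit of time. This adds a constant to regret and fit, and time is then measured from their arrival.

*(a) The second term of $m_{\rm eq}$.* Use the equality version with $r_0=y^\circ$, $\beta_0=R$ and a constant period $L$. Apply (7) only while $\beta_k<L$. The derivation of (8) still applies, so the regret is at most $CR$.

If $F\le R$, choose $L=\sqrt{RF}$. There are no resets, and Lemma 2 with $\hat F=F$ bounds the fit by $CF$.

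If $F>R$, choose $L=F/(1+\ln(F/R))$, which lies in $(R,F]$. There are at most $1+\log_2(L/R)$ resets. While $\beta_k<L$, the argument of Theorem 1 bounds the fit by $CL(1+\ln(L/R))\le CF$. If the weight reaches $L$, it stays at a value in $[L,2L)$. Lemma 2 then applies with $\theta_k>1/2$ and adds at most $CL$ to the fit.

In both cases the number of rounds is at most $T/L\le C(T/F)\ln(1+\sqrt{F/R})$.

*(b) The second term of $m_{\rm sc}$.* Decreasing $\alpha$ if necessary, assume $\alpha\le1$. Until $t_0=10F/\alpha$, the agents run $(1+\alpha t)\dot y+\xi\in-\mathcal N_{\mathcal Y}(y)$ without communicating. The fit during this period is at most $CF$. Multiplying by $y-y^*$ and using strong convexity gives

$$\int_0^t\big(f(\tau,y)-f(\tau,y^*)\big)d\tau+\frac{1+\alpha t}2\|y(t)-y^*\|^2\le\frac{D^2}2 .$$

At $t_0$, start the equality version without resets, with

$$r_0=P_{\mathcal Y^\dagger}(y(t_0)),\quad\beta_0=F,\quad L_k=\sqrt{F\beta_k},\quad\beta_{k+1}=\beta_k+\frac{\alpha L_k}{16}.$$

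Then $V_0\le5F\|y(t_0)-y^*\|^2$, so the regret up to $t_0$ plus $V_0$ is at most $D^2/2$. Furthermore, $\gamma_k$ is constant, $L_k\le\beta_k$, and

$$4(\beta_{k+1}-\beta_k)\|r_{k+1}-y^*\|^2\le\frac\alpha2\int_{I_k}\big(\|y-y^*\|^2+\|y-r_{k+1}\|^2\big)dt.$$

Strong convexity absorbs the first term on the right. The integral in (6) absorbs the second, since $\alpha\le\beta_k/L_k$. So the regret on $I_k$ is at most $V_k-V_{k+1}$, and Lemma 1 gives $\mathcal R^t\le D^2/2$ for all $t$.

Lemma 2 applies with $\hat F=F$ and $\theta_0=1$, so the fit is at most $CF$. Finally, $\sqrt{\beta_{k+1}}-\sqrt{\beta_k}\ge\alpha\sqrt F/34$ and $\beta_k\le F+t_k$. There are therefore at most $C\sqrt{T/F}$ rounds by time $T$.

*(c) The first terms.* These follow from batched gradient descent [10], [16]. Put $r_{-1}=r_0=y^\circ$ and

$$r_{k+1}=P_{\mathcal Y^\dagger}\Big(r_k-\varepsilon_k\int_{I_k}\xi\,dt\Big),\qquad\xi(t)\in\partial f(t,r_k).$$

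During $I_k$, move at constant speed from $r_{k-1}$ to $r_k$. Then $Ey=d$ throughout. With $L_{-1}=0$, and with $\alpha=0$ for $\mathcal P_{\rm eq}$, the regret on $I_k$ is at most

$$\Big(\frac1{2\varepsilon_k}-\frac{\alpha L_k}2\Big)\|r_k-y^*\|^2-\frac{\|r_{k+1}-y^*\|^2}{2\varepsilon_k}+K^2L_k\Big(\frac{\varepsilon_kL_k}2+\varepsilon_{k-1}L_{k-1}\Big).$$

An unfinished interval adds at most $KDL_k$. For $n$ rounds, the choice $t_k=kT/n$ and $\varepsilon_k=\sqrt n/T$ gives regret at most $CT/\sqrt n$. For $\alpha>0$, the choice $t_k=k^2T/n^2$ and $\varepsilon_k=1/(\alpha t_{k+1})$ gives at most $CT/n$. Take $n=\lceil T^2/R^2\rceil$ and $n=\lceil T/R\rceil$, respectively. ∎

**Remark 2.** When $\beta\ge L$, the controller has regret of order at most $\beta$ and fit of order at most $L^2/\beta$. The inductance and capacitance of a lossless line with delay $L$ have the same product $L^2$. Such lines underlie passivity-based treatments of communication delay [17], [18].

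### B. Event-Triggered Communication

We now bound the number of messages sent by an arbitrary protocol. Let Assumptions 1–3 hold. Fix a protocol that satisfies (2) and sends at most $M<\infty$ messages on every instance of the class under consideration.

Scale $v$ so that $y^\circ\pm v\in\mathcal Y$, and choose a vector $\pi$ with $\pi^\top E_1v_1=1$. Define

$$\eta_1=\pi^\top E_1(y_1-y_1^\circ),\qquad\eta_2=\sum_{i\ge2}\pi^\top E_i(y_i-y_i^\circ).$$

For $|s|\le1$, the point $y^\circ+sv$ is feasible and has $(\eta_1,\eta_2)=(s,-s)$.

We use the costs $a_1(t)\eta_1+a_2(t)\eta_2$ with $|a_1|,|a_2|\le1$. Agent 1 sees only $a_1$, and the other agents see only $a_2$. After multiplication by a small constant, these costs have gradient norm at most $K/2$. We absorb this constant into the unit of cost, which rescales $R$ and $\alpha$. We also absorb $\|\pi\|$ into $F$. Put

$$J(t)=\int_0^tf(\tau,y)\,d\tau,\quad G(t)=\int_0^t(a_1-a_2)\,d\tau,\quad Z(t)=\int_0^t(\eta_1+\eta_2)\,d\tau.$$

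For these linear costs, (2) implies

$$J+|G|\le R,\qquad|Z|\le F. \tag{9}$$

Suppose the costs have been fixed on $[0,t]$. A *probe* has parameters $\nu$, $\delta>0$ and $\bar\ell>0$, where $|\nu|+\delta\le1$ and $t+\bar\ell\le T$. It compares the four continuations

$$a_j=\nu+\delta\sigma_j\quad\text{on }(t,T],\qquad\sigma\in\{-1,1\}^2.$$

The same separable quadratic may be added to all four.

Let $t+\ell$ be the first time after $t$ at which a message is sent in any continuation, or $t+\bar\ell$ if that is earlier. Since $M$ is finite, $\ell>0$. Let $\chi(\sigma)$ be $1$ if continuation $\sigma$ has a message at $t+\ell$, and $0$ otherwise. Write $\Delta$ for increments over $(t,t+\ell]$, and $\operatorname{avg}$ for the average over $\sigma$.

**Lemma 3.** For every probe there is a number $\kappa$ with the following properties.

1. $\operatorname{avg}\big(\int_t^{t+\ell}(a_1\eta_1+a_2\eta_2)\,d\tau-\nu\Delta Z\big)=-\delta\kappa$.
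2. $|\Delta Z|\ge|\kappa|$ in at least one continuation with $\sigma_1=\sigma_2$.
3. $\Delta G=\delta\ell(\sigma_1-\sigma_2)$.
4. Either $\ell=\bar\ell$ or $\operatorname{avg}\chi\ge1/4$.

*Proof.* No continuation has a message in $(t,t+\ell)$. On that interval $\eta_j$ therefore depends only on $\sigma_j$, and we can write $\int_t^{t+\ell}\eta_j\,d\tau=w_j-\kappa_j\sigma_j$. Put $\kappa=\kappa_1+\kappa_2$. Averaging gives the first property. The two continuations with $\sigma_1=\sigma_2$ have $\Delta Z=w_1+w_2\mp\kappa$, which gives the second. The others follow from the definitions. ∎

The adversary selects one continuation, keeps it until $t+\ell$, and probes again. By causality, a message at $t+\ell$ is unaffected by later changes of the costs. Hence $\sum\chi\le M$ along every finite sequence of probes.

The number $\kappa$ measures how strongly the silent agents react. A weak reaction misses the change in $G$, while a strong one moves $Z$. The following potential charges for both. For $\Lambda>0$, let

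$$\Phi(Z)=4R\cosh(Z/\Lambda),\qquad U(G,Z)=\tfrac12\sqrt{G^2+\Phi(Z)^2}.$$

**Lemma 4.** There is an absolute constant $c_1\in(0,1]$ with the following property. Suppose $|G|\le\Phi=\Phi(Z)$. For any $x,w\in\mathbb R$, put $s=\max\{|x|/\Phi,|w|/\Lambda\}$. Then

$$U(G+x,Z+w)-U-x\,\partial_GU-w\,\partial_ZU\ge c_1\Phi\min\{s^2,s\},$$

where $U$ and its derivatives are evaluated at $(G,Z)$.

*Proof.* At a point $(\tilde G,\tilde Z)$, write $\tilde\Phi=\Phi(\tilde Z)$ and $S=(\tilde G^2+\tilde\Phi^2)^{1/2}$. The second derivative of $2U$ in the direction $(x,w)$ is

$$\frac{\big(\tilde\Phi x-\tilde G\,\Phi'(\tilde Z)w\big)^2}{S^3}+\frac{\tilde\Phi^2w^2}{\Lambda^2S}.$$

In particular, $U$ is convex. On the box $|\tilde G-G|\le\Phi$, $|\tilde Z-Z|\le\Lambda$, we have

$$\Phi/e\le\tilde\Phi\le e\Phi,\qquad|\tilde G|\le2\Phi,\qquad S\le4\Phi,\qquad|\Phi'(\tilde Z)|\le\tilde\Phi/\Lambda.$$

There the second derivative is at least $c\Phi[(x/\Phi-\zeta w/\Lambda)^2+(w/\Lambda)^2]$ for some $|\zeta|\le2$. This is at least $c\Phi s^2$, with absolute constants. Taylor's formula proves the claim for $s\le1$, and convexity along the ray extends it to $s>1$. ∎

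**Theorem 3.** Let Assumptions 1–3 hold. There is $c_0>0$ such that $M_{\rm eq}\ge c\,m_{\rm eq}$ whenever $0<R,F\le c_0T$.

*Proof.* Let $\Lambda$ satisfy

$$4R\sinh(F/\Lambda)\le\Lambda. \tag{10}$$

Since $|Z|\le F$, this gives $|\partial_ZU|\le1/2$ and $\Phi\le4R+\Lambda$.

Define $X=J+U(G,Z)-R$, so that $X(0)=R$. By (9), $X\le U-|G|$. Hence, whenever $X>0$,

$$|G|\le\Phi,\qquad X\le\Phi/2\le(4R+\Lambda)/2. \tag{11}$$

We show that $X$ grows exponentially unless the agents keep sending messages.

*Step 1: one probe.* Suppose $X>0$ at the current time. Probe with

$$\nu=-\partial_ZU,\qquad\delta=\frac{\theta\sqrt{X\Phi}}\Lambda,\qquad\bar\ell=\frac{2\Lambda}{c_1},\qquad\text{where }\theta=\frac{c_1\Lambda}{4(4R+\Lambda)}.$$

By (11), $\delta\le\theta\Phi/\Lambda$. It follows that $\delta\le1/4$, that $2\delta\bar\ell\le\Phi$, and that $\delta\le c_1\Phi/(4\Lambda)$. In particular, the probe is admissible.

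In $\Delta X$, the terms $\nu\Delta Z$ and $\partial_ZU\,\Delta Z$ cancel, and $\partial_GU\,\Delta G$ averages to zero. Lemmas 3 and 4 give

$$\operatorname{avg}\Delta X\ge-\delta|\kappa|+\frac{c_1\Phi}4\min\Big\{\frac{\kappa^2}{\Lambda^2},\frac{|\kappa|}\Lambda\Big\}+\frac{2c_1\delta^2\ell^2}\Phi .$$

If $|\kappa|\ge\Lambda$, the first two terms have a nonnegative sum. Otherwise their sum is at least $-\delta^2\Lambda^2/(c_1\Phi)$. With $u=\ell/\Lambda$, we obtain

$$\operatorname{avg}\frac{\Delta X}{\theta^2X}\ge2c_1u^2-\frac1{c_1}.$$

Either $u=2/c_1$ or $\operatorname{avg}\chi\ge1/4$. In both cases,

$$\operatorname{avg}\Big(\frac{\Delta X}{\theta^2X}+\frac8{c_1}\chi\Big)\ge c_1u^2+\frac1{c_1}\ge u+\frac12.$$

Select a continuation whose value is at least this average. Since $\theta^2(u+\frac12)\le1$ and $8\theta^2/c_1\le\frac12$, the new value of $X$ is positive. The inequality $\ln(1+a-b)\ge a/2-2b$ holds for $a\in[0,1]$ and $b\in[0,\frac12]$, so

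$$\Delta\ln X\ge\theta^2\Big(\frac u2+\frac14-\frac{16}{c_1}\chi\Big). \tag{12}$$

*Step 2: summation.* Repeat the probe while $t\le T-\bar\ell$. By (11), $X$ is bounded above, and $\sum\chi\le M$. The term $1/4$ in (12) therefore forces the number of probes to be finite. Their total length is at least $T-\bar\ell$. Summing (12) yields

$$M\ge c\,\frac T\Lambda-C\Big(1+\frac R\Lambda\Big)^2\ln\Big(2+\frac\Lambda R\Big). \tag{13}$$

*Step 3: choice of $\Lambda$.* Put $x=\sqrt{F/R}$ and $\Lambda_0=2F/\ln(1+x)$. Then $\sinh(F/\Lambda_0)\le x/2$ and $\Lambda_0\ge2Rx$, so every $\Lambda\ge\Lambda_0$ satisfies (10). Take

$$\Lambda=\max\{\Lambda_0,\ R^2/(c_2T)\},$$

where $c_2$ is a small constant. Choose $c_0$ so that $R,F\le c_2T$ after the rescaling above.

If $\Lambda\le R$, the subtracted term in (13) is at most $CR^2/\Lambda^2\le Cc_2T/\Lambda$.

If $\Lambda>R$, then $\Lambda=\Lambda_0$ and $x$ is bounded below by an absolute constant. Hence $\ln(2+\Lambda/R)\le C\ln(1+x)$, and the subtracted term is at most $CF/\Lambda\le Cc_2T/\Lambda$.

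For small $c_2$, both cases give $M\ge cT/\Lambda\ge c\,m_{\rm eq}$. ∎

**Theorem 4.** Let Assumptions 1–3 hold. There is $c_0>0$ such that $M_{\rm sc}\ge c\,m_{\rm sc}$ whenever $0<R,F\le c_0T$.

*Proof.* On $[0,T/2]$, use the cost $\frac\alpha2\|y-y^\circ\|^2$. Put $\omega=\alpha\|v\|^2$. Throughout the construction, the accumulated cost of $y^\circ+sv$ is a quadratic in $s$ with second derivative $\omega t$. Let $s_t$ be its minimizer over $\mathbb R$, and let $H$ be its minimum value.

From time $T/2$ on, probe with

$$\nu=-\frac Z{2F},\qquad\delta=\frac{\min\{1,\omega\}}2,\qquad\bar\ell=2\Lambda,\qquad\text{where }\Lambda=\sqrt{4\omega FT}.$$

In a probe starting at time $t$, add $\frac\alpha2\|y-y^\circ-s_tv\|^2$ to the cost. Completing the square gives

$$\Delta s=-\frac{\Delta G}{\omega(t+\ell)},\qquad\Delta H=s_t\Delta G-\frac{(\Delta G)^2}{2\omega(t+\ell)}.$$

The total change of $s_t$ is at most $2\delta/\omega\le1$. So $y^\circ+s_tv$ stays feasible, and the costs belong to $\mathcal P_{\rm sc}$, since $\alpha D\le K/2$ in the original units.

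Let $X=J-H+Z^2/(4F)$. Then $X(T/2)\ge0$, while (2) gives $X\le R+F/4$. The added quadratic is nonnegative, so Lemma 3 gives, with $u=\ell/\Lambda$,

$$\operatorname{avg}\Delta X\ge-\delta\kappa+\frac{\kappa^2}{16F}+\frac{\delta^2\ell^2}{\omega T}\ge4F\delta^2(u^2-1).$$

Either $u=2$ or $\operatorname{avg}\chi\ge1/4$. Some continuation therefore satisfies

$$\Delta X\ge4F\delta^2\big(u+\tfrac12-8\chi\big).$$

As before, there are finitely many probes. Their total length is at least $T/2-2\Lambda$, and summing gives

$$M\ge c\sqrt{T/F}-C(1+R/F).$$

The protocol also meets the larger fit target $F'=\max\{F,R^2/(c_2T)\}$, so this bound holds with $F'$ in place of $F$. If $R,F\le c_2T$, then $1+R/F'\le2\sqrt{c_2T/F'}$. For small $c_2$ we conclude that $M\ge c\sqrt{T/F'}\ge c\,m_{\rm sc}$. ∎

Private time-varying constraints force communication even when regret is ignored. In the next theorem, a *randomized protocol* is a protocol with a shared random seed.

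**Theorem 5.** Let Assumption 1 hold, and let $0<F\le c_0T$ for a small constant $c_0$. Suppose that, on each instance of $\mathcal P_{\rm tv}$, a randomized protocol keeps $\mathcal F^t\le F$ throughout $[0,T]$ with probability at least $3/4$. Then on some instance it sends at least $cT/F$ messages in expectation.

*Proof.* We may assume that the number of messages is almost surely finite on each instance. For $i=1,2$, choose affine functions $\eta_i$ with $\eta_i(\mathcal Y_i)=[-1,1]$. Use zero costs and the two constraints $\pm(\varphi_1+\varphi_2)\le0$. A constant scale factor ensures Assumption 2, and we absorb it into $F$.

Split time into left-open blocks of length $2F$. In each block, agents 1 and 2 each receive a type $j\in\{-1,0,1\}$, which determines their function:

| Type | $\varphi_1$ | $\varphi_2$ |
|---|---|---|
| $j=\pm1$ | $\eta_1+2j$ | $\eta_2-2j$ |
| $j=0$ | $-\eta_1$ | $-\eta_2$ |

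Equal types impose $\eta_1+\eta_2=0$. The mixed types $(j,0)$ with $j=\pm1$ impose $\eta_1-\eta_2+2j=0$. An instance with one such mixed block is feasible at $(\eta_1,\eta_2)=(-j,j)$.

Fix the seed and a history of equal types. Call the next block *quiet* if it contains no message under any of the three equal-type choices. A quiet block also contains no message under mixed types. Otherwise the first sender would have the same view as in an equal-type run, and would send there too.

In a quiet block, agent 2 thus has the same output under $(1,0)$ and $(-1,0)$. The two integrals of $\varphi_1+\varphi_2$ over the block differ by at least $(4-2)\cdot2F=4F$. At least one of the two runs ends the block with fit greater than $F$.

Now draw the equal types independently and uniformly. Replace one given block by a mixed block with a uniform sign. The protocol then fails with probability at least half the probability that this block is quiet. So each block is quiet with probability at most $1/2$. In the equal-type run, each block therefore contains a message with probability at least $1/6$. Summing over the $\lfloor T/(2F)\rfloor$ blocks proves the claim. ∎

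### C. Message Complexity

**Theorem 6.** Let Assumptions 1 and 2 hold, together with Assumption 3 for $\mathcal P_{\rm eq}$ and $\mathcal P_{\rm sc}$. There is $c_0>0$ such that, whenever $1/c_0\le R,F\le c_0T$,

$$M_{\rm eq}\asymp\min\Big\{\frac{T^2}{R^2},\frac TF\ln\big(1+\sqrt{F/R}\big)\Big\},\qquad M_{\rm sc}\asymp\min\Big\{\frac TR,\sqrt{\frac TF}\Big\},$$

and

$$c\,\frac TF\ln\Big(2+\frac FR\Big)\le M_{\rm tv}\le C\,\frac TF\ln\frac TR. \tag{14}$$

All upper bounds are attained by time-triggered protocols.

*Proof.* The first two statements follow from Theorems 2–4, after dividing $R$ and $F$ by a constant in Theorem 2.

For the upper bound in (14), apply Theorem 1 with $\beta_0=R/(4D^2)$ and $L_k=cF/\ln(T/R)$.

If $F\le R$, the lower bound in (14) follows from Theorem 5. If $F>R$, apply Theorem 3 to a small multiple of the fixed constraint $\eta_1+\eta_2=0$ from the proof of Theorem 5. The resulting instances belong to $\mathcal P_{\rm tv}$. In this range the second term of $m_{\rm eq}$ is the smaller one, and $\ln(1+\sqrt{F/R})\asymp\ln(2+F/R)$. ∎

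**Corollary 1.** Let Assumption 1 hold. On $\mathcal P_{\rm tv}$, every deterministic protocol that guarantees $\mathcal R^t=\mathcal O(1)$ and $\mathcal F^t=\mathcal O(\sqrt{1+t})$ sends $\Omega(\sqrt T\ln T)$ messages by time $T$ on some instance. A single protocol, independent of $T$, achieves these guarantees with $\mathcal O(\sqrt T\ln T)$ messages by every time $T\ge2$.

*Proof.* The lower bound is (14). For the upper bound, use Theorem 1 with $\beta_0=1$ and $L_k=\psi(t_k)$, where $\psi(t)=\sqrt{t+e^2}/\ln(t+e^2)$. This function is nondecreasing, so the regret and fit bounds follow. Since $\psi(t_{k+1})\le2\psi(t_k)$, the number of rounds by time $T$ is at most $2\int_0^Tdt/\psi(t)=\mathcal O(\sqrt T\ln T)$. ∎

**Remark 3.** These are worst-case statements, and event triggering may still save messages on particular instances. The controller (3)–(4) also exchanges more data per message than that of [5], which sends only multipliers. It transmits subgradient integrals and computes one projection at the root.

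## V. EXAMPLE

Consider two units with outputs in $[-1,1]$ and the balance constraint $y_1+y_2=0$. A storage device absorbs the imbalance, so a fit target $F$ corresponds to a capacity $2F$. The table gives the orders of the message complexity from Theorem 6. Its last column replaces the balance constraint by private time-varying constraints. A target written as $1$ stands for a sufficiently large constant.

| Regret $R$ | Fit $F$ | $M_{\rm eq}$ | $M_{\rm sc}$ | $M_{\rm tv}$ |
|---|---|---|---|---|
| $1$ | $1$ | $T$ | $T^{1/2}$ | between $T$ and $T\ln T$ |
| $1$ | $T^{1/2}$ | $T^{1/2}\ln T$ | $T^{1/4}$ | $T^{1/2}\ln T$ |
| $T^{1/2}$ | $1$ | $T^{3/4}$ | $T^{1/2}$ | between $T$ and $T\ln T$ |
| $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/4}$ | between $T^{1/2}$ and $T^{1/2}\ln T$ |

By Theorem 3, keeping exact balance with regret $\mathcal O(\sqrt T)$ takes $\Omega(T)$ messages for convex costs. The third row shows that storage of constant capacity reduces this to $\Theta(T^{3/4})$.

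## VI. CONCLUSION

For a fixed network with fixed affine equality coupling, we determined the worst-case tradeoff between regret, fit and messages for deterministic protocols, with convex and with strongly convex costs. For private time-varying constraints, constant regret and square-root fit take $\Theta(\sqrt T\ln T)$ messages.

Three questions are not settled here. The bounds in (14) match when $F/R$ is at least a fixed positive power of $T$, but may differ by a logarithmic factor otherwise. Randomization may lower the complexity for fixed constraints. The dependence on the size of the network has not been optimized.
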